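# How fast do neural networks learn distributions of increasing complexity?

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional simplicity bias (DSB) asserts that a network relies on ever higher moments of its inputs as training proceeds, but it does not say at what rate. We measure this rate by the *horizon* $T_k$: the first time at which training on some distribution with the correct class-conditional moments up to order $k$ gives different logits from training on the real data. We use the logistic loss and keep the dimension fixed.

For a perceptron on mirror-symmetric classes of regular shape, we find the exact growth rate of $T_k$ under gradient flow and, for bounded inputs, under online SGD with a small constant learning rate. Convex classes with a margin give $T_k=e^{(g+o(1))k}$ with an explicit $g$. Touching classes give a power law, for example $k^{9/2+o(1)}$ for gradient flow on Gaussian inputs labelled by a linear teacher.

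We then treat deep networks built from analytic layers such as tanh, GELU and attention, with a linear readout and all layers trained by gradient flow. If the classes have regular compact supports and the smallest margin diverges, the number of moments needed to reproduce training up to time $t$ lies between $c\log t$ and $(\log t)^C$.

## 1 Introduction

Simplicity biases are a standard explanation for why over-parameterised networks generalise. Refinetti, Ingrosso and Goldt (2023) proposed one that is phrased in terms of the data. They trained the same network on CIFAR10 and on "clones" that approximate it with increasing fidelity. The learning curves coincided at first and then peeled off, with the crude Gaussian clone leaving early. They conjectured that networks use input statistics of increasing order, and supported this by expanding the gradient flow of a perceptron to third order in its weights.

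The conjecture describes a clock, but not its speed. *If a clone has the first $k$ moments right, how long does the network take to notice that it is a clone?* An expansion around small weights cannot tell us, because the answer concerns times at which the weights are large.

Here, we answer this question for the perceptron and bound the answer for deep networks. Let $P$ be a distribution of inputs $x\in\mathbb R^D$ with equiprobable labels $y=\pm1$. A **clone of order $k$** is any distribution $Q$ with equiprobable labels whose class-conditional moments of degree at most $k$ equal those of $P$. Its support is unrestricted.

We train a network $f(\theta,x)$ on $P$ and on $Q$ from the same weights $\theta_0$, using the loss $\ell(yf)$ with $\ell(\lambda)=\log(1+e^{-\lambda})$. Fix a ball $\mathcal B$ centred at the origin, containing the real inputs if they are bounded. Let $d_Q(t)$ be the infimum of those $\delta$ for which the two runs can be coupled so that
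$$\mathbb P\Big(\max_{x\in\mathcal B}|f(\theta^Q_t,x)-f(\theta^P_t,x)|>\delta\Big)\le\delta .$$
For gradient flow, $d_Q(t)$ is the largest difference of logits, capped at one.

**Definition (horizon).** Fix $\varepsilon\in(0,1)$. The horizon of order $k$ and the number of moments used by time $t$ are
$$T_k=\inf\{t: d_Q(t)>\varepsilon\text{ for some clone }Q\text{ of order }k\},\qquad k(t)=\min\{k:T_k>t\}.$$

In these terms, DSB says that $k(t)$ is finite but unbounded. Under the assumptions of Sections 2 and 3, we obtain the following rates for every $\varepsilon$.

| Network | Classes | Dynamics | $k(t)$ |
|---|---|---|---|
| perceptron | convex, with a margin | flow, SGD | $(1+o(1))\,g^{-1}\log t$ |
| perceptron | touching, uniform in a cube | flow, SGD | $t^{1/6+o(1)}$ |
| perceptron | touching, Gaussian inputs | flow | $t^{2/9+o(1)}$ |
| perceptron | overlapping | flow | bounded |
| deep, analytic | fitted with diverging margins | flow | between $c\log t$ and $(\log t)^C$ |

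Section 2 treats the perceptron and Section 3 deep networks. Section 4 discusses what sets the clock. The remaining proofs are in the appendices.

### 1.1 Further related work

**Distributional simplicity bias.** Belrose et al. (2024) gave further evidence for DSB and motivated it by a Taylor expansion of the loss. Székely et al. (2024), Bardone and Goldt (2024) and Bardone, Merger and Goldt (2026) quantified the cost of learning a cumulant of fixed order as $D\to\infty$. Gheissari and Jagannath (2025) proved that two moments determine the high-dimensional limit of $O(D)$ steps of SGD, for mixtures of product measures and delocalised weights and means. We instead let the order and the training time grow at fixed $D$, and allow every clone. We know of no earlier rate for $T_k$.

**Moment matching.** Matching moments fools halfspaces (Diakonikolas et al., 2010; Gollakota et al., 2023). The mass that can be hidden at a point without changing the moments is given by the Christoffel function, a classical fact that Li (2026) applied to robust learning. These results do not concern training dynamics.

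**Late-time dynamics.** Our estimates for the real run adapt arguments of Ji and Telgarsky (2019), Ji et al. (2020) and Lyu and Li (2020); see Cai et al. (2025) for non-homogeneous networks. The exponent $1/3$ of cross-entropy training on peaked targets is studied by Liu et al. (2026). Bounding negative curvature by the loss is an idea from stability analyses (Richards and Kuzborskij, 2021; Taheri and Thrampoulidis, 2024).

## 2 The horizon of a perceptron

**Notation.** We write $L_P$ and $L_Q$ for the population losses, and $s(\lambda)=-\ell'(\lambda)=1/(1+e^\lambda)$. We use that $s\le\min(1,\ell)$, that $\ell(\lambda)\le e^{-\lambda}$, and that $s\ge\ell/2$ on $[0,\infty)$. Constants $c,C>0$ never depend on $k$, $t$ or the clone. Since $T_k$ is non-decreasing, we take $k$ to be a large multiple of four.

**Network.** The output is $w\cdot x$, so the dynamics depend only on $z=yx$. Gradient flow and online SGD read
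$$\dot w=\mathbb E\,z\,s(w\cdot z),\qquad w_{t+1}=w_t+\eta\,z_t\,s(w_t\cdot z_t).$$

**Data sets.** We assume that the classes are mirror images, so that $z$ is independent of $y$. We identify $P$ and $Q$ with the laws of $z$. For a unit vector $w^*$, write $u=w^*\cdot z$, $\rho=w^*\cdot w$ and $w_\perp=w-\rho w^*$. We say that $P$ has *tail exponent* $a\in(1,\infty]$ if $P(|z|>h)\le Ce^{-ch^a}$, where $a=\infty$ means that $z$ is bounded. We consider three situations.

**(M) Margin.** The support of $P$ is a convex body $K\not\ni0$, on which $P$ has a density bounded below. The point of $K$ closest to the origin is $\gamma w^*$, and $u$ ranges over $[\gamma,\Gamma]$. We put
$$g=\log\frac{\sqrt\Gamma+\sqrt\gamma}{\sqrt\Gamma-\sqrt\gamma}.$$

**(T) Touching.** $P$ has tail exponent $a$. There are $w^*$ and $\beta>0$ such that $u\ge0$ almost surely and $P(u\le h)\le Ch^\beta$. Moreover, $P$ dominates a positive multiple of the law of $Ub+V$, where:

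- $b$ is a vector with $w^*\cdot b=1$;
- $V$ is uniform on a ball around $0$ in the orthogonal complement of $w^*$;
- $U>0$ is independent of $V$, with density proportional to $u^{\beta-1}e^{-(u/u_0)^a}$, or to $u^{\beta-1}\mathbf 1_{u<u_0}$ if $a=\infty$.

**(O) Overlap.** $P$ has tail exponent $a$, and $P(w\cdot z<0)>0$ for all $w\neq0$.

The rectangular data set of Refinetti et al. satisfies (M) once its Gaussian coordinates are truncated. Centred, non-degenerate Gaussian inputs with $y=\operatorname{sign}(w^*\cdot x)$ satisfy (T) with $(\beta,a)=(1,2)$. Inputs uniform in a centred cube, with the same labels, satisfy it with $(\beta,a)=(1,\infty)$.

**Theorem 1.** *Train from any fixed $w_0$ by gradient flow or, if $z$ is bounded, by SGD with a constant learning rate $0<\eta\le\eta_0(P)$.*

1. *Under (M), $\ k^{-1}\log T_k\to g$.*
2. *Under (T), $\ \log T_k/\log k\to\tau^*:=(\beta+2)(2-1/a)$.*
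3. *Under (O) and gradient flow, $T_k=\infty$ for all large $k$.*

*In case 2, the test losses separate on the same time scale. If $\tau<\tau^*$, the runs can be coupled so that $L_P(w_t^Q)/L_P(w_t^P)\to1$ in probability, uniformly in $Q$ and $t\le k^\tau$. If $\tau>\tau^*$, then for some clone and some $t\le k^\tau$ this ratio exceeds $k^c$ with probability $1-o(1)$.*

For example, if $\Gamma=9\gamma$ then $T_k=(2+o(1))^k$: each additional moment buys roughly a doubling of the training time.

### 2.1 The first $k$ moments determine the gradient

We replace the Taylor expansion of the sigmoid by an interpolation adapted to the current margins. Let
$$\Omega=\{\zeta\in\mathbb C:\ |\operatorname{Im}\zeta|<\pi/2\ \text{ or }\ \operatorname{Re}\zeta>1\}.$$
On $\overline\Omega$ we have $|1+e^\zeta|\ge1$, so $s$ is holomorphic there with $|s|\le1$. For an interval $I=[A,B]$, define $g_I\ge0$ and $G_I>0$ by
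$$\cosh g_I(\zeta)=\frac{|\zeta-A|+|\zeta-B|}{B-A},\qquad G_I=\min_{\partial\Omega}g_I .$$
The Chebyshev polynomial $q_n$ of degree $n$, rescaled to $I$, satisfies $\sinh(ng_I)\le|q_n|\le e^{ng_I}$.

**Lemma 2.** *Let $m\ge1$, $0<G\le G_I$ and $(n-1)G\ge1$. There is a polynomial $p$ of degree less than $2n$ such that*
$$|s(\lambda)^m-p(\lambda)|\le9|I|^2e^{-2(n-1)G}\,q_n(\lambda)^2\qquad\text{for all }\lambda\in\mathbb R .$$

*Proof.* Let $p$ interpolate $s^m$ at the zeros of $q_n^2$. Apply Hermite's remainder formula on $\Omega$ intersected with a large disc, and let the radius diverge:
$$s(\lambda)^m-p(\lambda)=\frac{q_n(\lambda)^2}{2\pi i}\int_{\partial\Omega}\frac{s(\zeta)^m\,d\zeta}{q_n(\zeta)^2(\zeta-\lambda)} .$$
On $\partial\Omega$ we have $|\zeta-\lambda|\ge\pi/2$ and
$$|q_n|\ge\sinh((n-1)g_I)\cosh g_I\ge\tfrac13e^{(n-1)G}|\zeta-A|/|I|.$$
Finally, $\int_{\partial\Omega}|\zeta-A|^{-2}|d\zeta|\le4+4/\pi<\pi^2$. ∎

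The error bound is itself a polynomial, so a clone of high enough order cannot change its mean. Set $g=1$ under (T) and (O), and define
$$\mathcal E_k(w)=\inf_{I,G}\ |I|^2e^{-kG}\,\mathbb E_P\big[(1+|z|^2)e^{kg_I(w\cdot z)}\big],$$
where the infimum is over all $I$ and $G$ with $8/k\le G\le\min(G_I,g)$.

Apply Lemma 2 with $m=1$ and $n=k/2-1$. Both $z\,p(w\cdot z)$ and $(1+|z|^2)q_n(w\cdot z)^2$ have degree at most $k$. Hence every clone of order $k$ satisfies
$$|\nabla L_Q(w)-\nabla L_P(w)|\le C\,\mathcal E_k(w).\tag{1}$$

### 2.2 Training does not amplify the error

**Proposition 3.** *Let $T=T(k)$ satisfy $Te^{-gk}\to0$. Suppose that $S_k=\sum_{t<T}\mathcal E_k(w_t^P)$ tends to zero in probability, with an integral in place of the sum for gradient flow. Then $\sup_Q\sup_{t\le T}d_Q(t)\to0$.*

For gradient flow, convexity of $L_Q$ and (1) give
$$\tfrac{d}{dt}|w^Q_t-w^P_t|\le C\,\mathcal E_k(w^P_t),\tag{2}$$
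which proves the claim.

SGD needs a different argument, because the two runs see different samples. The key observation is that *an SGD step contracts the imaginary part of a complex weight vector*. If $|\operatorname{Im}\lambda|\le\pi/2$, then $|1+e^\lambda|^2\ge2e^{\operatorname{Re}\lambda}$. Therefore $\operatorname{Im}s(\lambda)=-\xi\operatorname{Im}\lambda$ for some $\xi\in[0,\frac12]$. For real $z$ with $|z\cdot\operatorname{Im}w|\le\pi/2$, it follows that
$$\operatorname{Im}\big(w+\eta z\,s(w\cdot z)\big)=(\mathrm{Id}-\eta\xi zz^\top)\operatorname{Im}w .\tag{3}$$
Smoothed observables of the final weights are thus holomorphic functions of the current weights, in a tube whose width does not shrink with time. This lets us exchange real samples for cloned ones, one at a time (Appendix A.1).

### 2.3 A clone can hide mass near the decision boundary

To bound the horizon from above, we use Gauss–Radau quadrature (Gautschi, 2004).

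**Quadrature.** *Let $U$ have infinite support and finite moments, and let $\xi$ lie outside the convex hull $J$ of its support. There is a variable $U'$ with the same moments up to order $k$ that takes values in $J\cup\{\xi\}$ and satisfies*
$$\mathbb P(U'=\xi)=\min\{\mathbb E\,q(U)^2:\ \deg q\le k/2,\ q(\xi)=1\}.\tag{4}$$

Suppose that $P$ dominates a positive multiple of the law of $z_1+Ub+V$, with $U$ and $V$ independent. Replacing $U$ by $U'$ in this component yields a clone of order $k$.

If $U$ is uniform on $J$, expand $q$ in Legendre polynomials. The one of degree $j$ is at most $e^{jg_J(\xi)}$ in modulus at $\xi$, so
$$\mathbb P(U'=\xi)\ge k^{-2}e^{-kg_J(\xi)}.\tag{5}$$
Appendices A.3 and A.4 show that clones of this kind are noticed essentially as soon as Proposition 3 stops applying.

## 3 Deep networks use polylogarithmically many moments

We now drop convexity and mirror symmetry. Call a function of $(\theta,x)$ **tame** if there is a $p$ with the following property. Around each real point, the function extends holomorphically to the complex ball of radius $H^{-p}$ and is bounded by $H^p$ there, where $H=2+|\theta|+|x|$.

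Tameness is preserved by sums, products, composition and differentiation. It holds for tanh, softplus, GELU, softmax, and layer normalisation with a positive constant in the denominator. Fully connected, convolutional, residual and attention networks built from these pieces are therefore tame.

**Theorem 4.** *Let $f$ be tame and linear in a block of readout weights $\theta_{\rm out}$. Let each class have a density bounded below on its support, which is a finite union of convex bodies. Train all weights by gradient flow, and suppose that the real run fits the data:*
$$\mu(t):=\min_{(x,y)\in\operatorname{supp}P}yf(\theta^P_t,x)\to\infty .$$
*Then there are $c,C>0$ such that, for all large $k$,*
$$\exp(k^c)\le T_k\le\exp(Ck).$$

The fitting hypothesis can be checked at a single time. It holds as soon as $L_P(\theta)<(2+|\theta|)^{-C_0}$, where $C_0$ depends only on the architecture and the data. In particular, it holds on a non-empty open set of initial weights whenever the architecture can separate the two supports.

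The proof, in Appendix B, rests on two facts about a network that fits its data. Its weights grow only polylogarithmically, so its gradient is well approximated by polynomials of polylogarithmic degree. Its negative curvature is controlled by the loss, whose time integral is also polylogarithmic.

## 4 Discussion

**What sets the clock?** Under (M), the loss decays roughly like $1/t$, and a clone can move a mass of roughly $e^{-gk}$ to the decision boundary. Under (T), the loss decays roughly like $t^{-\beta/(\beta+2)}$, and the movable mass is of order $k^{-\beta(2-1/a)}$. In both cases, the horizon is the time at which the two quantities meet. The perceptron exhausts $k$ moments when its loss falls to the mass that these moments cannot locate.

**What the horizon measures.** $T_k$ is a worst case over clones, and a particular clone, such as the one of maximum entropy, may last longer. It is defined through the logits. We do not claim that classification accuracies separate at $T_k$. Our constants depend on the dimension, although the exponent $\tau^*$ does not. We have also used the logistic loss, whereas the toy model of Refinetti et al. uses the square loss.

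## 5 Concluding perspectives

In the separable settings studied here, DSB holds in a quantitative form. A clone of high order reproduces training for a long time, and no fixed order suffices for all time. For overlapping classes, a fixed order does suffice for the gradient flow of a perceptron.

Two gaps remain for deep networks. We have not determined the power of $\log t$ in $k(t)$, nor how it depends on depth. Theorem 4 also covers neither ReLU networks nor SGD, for which one would need a substitute for (3).

## References

- Bardone, Goldt (2024). Sliding down the stairs. ICML.
- Bardone, Merger, Goldt (2026). A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901.
- Belrose et al. (2024). Neural networks learn statistics of increasing complexity. arXiv:2402.04362.
- Cai et al. (2025). Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075.
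- Diakonikolas, Gopalan, Jaiswal, Servedio, Viola (2010). Bounded independence fools halfspaces. SIAM J. Comput.
- Gautschi (2004). *Orthogonal Polynomials: Computation and Approximation.*
- Gheissari, Jagannath (2025). Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
- Gollakota, Klivans, Kothari (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC.
- Ji, Dudík, Schapire, Telgarsky (2020). Gradient descent follows the regularization path for general losses. COLT.
- Ji, Telgarsky (2019). The implicit bias of gradient descent on nonseparable data. COLT.
- Li (2026). Sum-of-squares degree barriers for the reweighted-hinge method in robust halfspace learning. arXiv:2606.17215.
- Liu, Liu, Pehlevan, Gore (2026). Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
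- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Refinetti, Ingrosso, Goldt (2023). Neural networks trained with SGD learn distributions of increasing complexity. ICML; arXiv:2211.11567.
- Richards, Kuzborskij (2021). Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS.
- Szegő (1975). *Orthogonal Polynomials*, 4th edition.
- Székely, Bardone, Gerace, Goldt (2024). Learning from higher-order statistics, efficiently. arXiv:2312.14922.
- Taheri, Thrampoulidis (2024). Generalization and stability of interpolating neural networks with minimal width. JMLR.

## A Details on the perceptron

### A.1 Proof of Proposition 3 for SGD

Let $|z|\le R$ under $P$. Put $R'=Re^g$ and $r=\pi/(2R')$, and require $\eta\le re^{-2g}/(2R)$. In particular, $\eta R'^2\le4$.

**The tube.** Let $\tilde Q$ be obtained from $Q$ by replacing samples with $|z|>R'$ by zero. Markov's inequality for $|z|^k$ shows that this happens with probability at most $e^{-gk}$. By (3), every step under $\tilde Q$ maps the tube $\{|\operatorname{Im}w|<r\}$ holomorphically into itself.

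Fix $\sigma>0$, a Borel set $E$ and a time $t\le T$. Let $\varphi(w)=\mathbb P(w+\sigma Z\in E)$, with $Z$ standard Gaussian. This function is entire, and is bounded on the tube by $M=e^{r^2/2\sigma^2}$. The functions
$$\Psi_j(w)=\mathbb E_{\tilde Q}[\varphi(w_t)\mid w_j=w]$$
are therefore holomorphic and bounded by $M$ on the tube. At real points they take values in $[0,1]$.

**One step.** Let $\Psi$ be one of these functions and let $w$ be real. We claim that
$$\big|(\mathbb E_{\tilde Q}-\mathbb E_P)\,\Psi(w+\eta z\,s(w\cdot z))\big|\le CM\big(\mathcal E_k(w)+e^{-gk}\big).\tag{6}$$
Replacing $\tilde Q$ by $Q$ costs at most $e^{-gk}$.

For real $h$, Cauchy's estimate bounds the homogeneous Taylor terms of $\Psi(w+h)$ by $|\Psi^{(m)}(h)|\le M(|h|/r)^m$. The remainder after the terms with $m<k/2$ is at most $3M(2|h|/r)^{k/2}$. For $|h|\le r/2$ this follows by summing the tail, and otherwise by bounding $\Psi$ and the retained terms separately. Since $|h|\le\eta|z|$ and $k/2$ is even, the remainder has mean at most $3Me^{-gk}$ under both $P$ and $Q$.

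The constant term cancels. For $1\le m<k/2$, the $m$-th term is $\eta^m\Psi^{(m)}(z)\,s(w\cdot z)^m$. Apply Lemma 2 with $n=\lfloor(k-m-1)/2\rfloor\ge k/4$, and use $|z|^m\le R^m(1+(|z|/R)^{m'})$, where $m'\in\{m,m+1\}$ is even. All the resulting polynomials have degree at most $k$, and $2(n-1)\ge k-m-4$. The term thus contributes at most
$$36Me^{4g}(\eta Re^g/r)^m\,\mathcal E_k(w)\le36Me^{4g}2^{-m}\mathcal E_k(w).$$
Summing over $m$ proves (6).

**All steps.** We use Lindeberg's replacement method. Fix $\omega>0$, and stop the real run at the first $j$ with $\sum_{i\le j}\mathcal E_k(w_i^P)>\omega$. Telescope $\mathbb E\,\Psi_j(w^P_j)$ up to the earlier of this time and $t$. By (6),
$$|\mathbb E\varphi(w^P_t)-\mathbb E\varphi(w_t^Q)|\le\mathbb P(S_k>\omega)+CM(\omega+Te^{-gk}).$$
Let $k\to\infty$ and then $\omega\to0$. The laws of $w_t^P+\sigma Z$ and $w_t^Q+\sigma Z'$ become equal in total variation, uniformly in $t$ and $Q$. They can therefore be coupled so that $|w_t^P-w_t^Q|\le\sigma(|Z|+|Z'|)$ with probability $1-o(1)$. Since $\sigma$ is arbitrary, the proposition follows. ∎

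### A.2 Two elementary tools

**A comparison inequality.** Write $\ell_t(w)=\ell(w\cdot z_t)$. If $\eta|z_t|^2\le1$, convexity and $s^2\le\ell$ give, for every vector $v$,
$$|w_T-v|^2+\eta\sum_{t<T}\ell_t(w_t)\le|w_0-v|^2+2\eta\sum_{t<T}\ell_t(v).\tag{7}$$
For gradient flow, the same holds with $\eta=1$, integrals for sums, and population losses.

When $P$ is bounded, the clones constructed below are supported in a ball that depends only on $P$. We choose $\eta_0$ so that (7) also applies to them.

**A drift bound.** Let $s_t=s(w_t\cdot z_t)$, and let $\mathbb E_t$ condition on the past. Suppose that an increment satisfies $|\Delta Y|\le Cs_t$ and $\mathbb E_t\Delta Y\le-c\,\mathbb E_ts_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{\chi\Delta Y}\le1,\qquad\chi=\min(1/C,\,c/C^2).\tag{8}$$
We apply this to norms, using $|v+h|\le|v|+v\cdot h/|v|+|h|^2/(2|v|)$.

### A.3 Classes with a margin

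**The real run.** Inequality (7) with $v=(\log T/\gamma)w^*$ gives
$$\max_{t\le T}|w_t|\le2\gamma^{-1}\log T+C.\tag{9}$$
The component $\rho_t$ increases, and $|w_t-w_0|\le C(\rho_t-\rho_0)$. If $\rho_t$ stayed bounded, $s$ would be bounded below along the run, which is impossible. So $\rho_t\to\infty$.

Fix $\alpha>0$ and put $\hat w=w/|w|$. A fixed neighbourhood of $\gamma w^*$ shows that $\mathbb Es\ge ce^{-|w|\gamma(1+\alpha/8)}$. Points with $\hat w\cdot z>\gamma(1+\alpha/4)$ contribute at most $Ce^{-|w|\gamma(1+\alpha/4)}$ to $\mathbb E[s\,\hat w\cdot z]$. Hence, for large $|w|$,
$$\mathbb E[s\,\hat w\cdot z]\le\gamma(1+\alpha/2)\,\mathbb Es,\qquad\text{while}\qquad\mathbb E[su]\ge\gamma\,\mathbb Es .$$
Under gradient flow, $Y=|w|-(1+\alpha)\rho$ therefore eventually decreases. Under SGD, (8) makes $e^{\chi Y}$ eventually a non-negative supermartingale. In both cases $Y$ is almost surely bounded above. As $\alpha$ is arbitrary, $\hat w_t\to w^*$ almost surely.

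**Lower bound on $T_k$.** Let $T=e^{(g-\alpha)k}$ with $0<\alpha<g$, and let $I_t=[A_t,B_t]$ be the range of $w_t\cdot z$ on $K$. Since $\operatorname{Re}\zeta\le1$ on $\partial\Omega$,
$$\cosh G_{I_t}\ge\frac{A_t+B_t-2}{B_t-A_t}\longrightarrow\frac{\Gamma+\gamma}{\Gamma-\gamma}=\cosh g .$$
After an almost surely finite time $t_0$, which does not depend on $k$, (9) gives $\mathcal E_k(w_t)\le Ck^2e^{-(g-\alpha/2)k}$ for $t\le T$. The times before $t_0$ are covered by a single interval $I$, so their contribution to $S_k$ also vanishes. Thus $S_k\to0$ almost surely, and Proposition 3 gives $T_k\ge T$ for large $k$.

**Upper bound on $T_k$.** Let $T=\lceil e^{(g+\alpha)k}\rceil$. Choose two interior points of $K$ whose margins are close to $\gamma$ and $\Gamma$. They span an interval $J$ of margins with $g_J(0)<g+\alpha/2$. Let $z(u)$ be the point of margin $u$ on the line through them.

By convexity, $P$ dominates a multiple of the law of $z(U)+V$, where $U$ is uniform on $J$ and $V$ is uniform on a small centred ball orthogonal to $w^*$. Form the clone $Q$ of Section 2.3 with $\xi=\delta$, where $\delta\in(0,\gamma)$ is fixed and $4\delta(g+\alpha)/\gamma<\alpha/4$. By (5) and Jensen's inequality,
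$$L_Q(w)\ge ck^{-2}e^{-(g+\alpha/2)k}\,\ell(w\cdot z(\delta)).$$

All margins of $Q$ are at least $\delta$. So (7) with $v=(\log T/\delta)w^*$ provides a time $t\le T$ with $\mathbb EL_Q(w^Q_t)\le Ck^2/T$. At this time, Markov's inequality gives $w_t^Q\cdot z(\delta)\ge\alpha k/3$ with probability $1-o(1)$.

On the real run, $w_t^P\cdot z(\delta)\le2\delta|w^P_t|$ eventually. By (9), almost surely $\max_{t\le T}w_t^P\cdot z(\delta)\le\alpha k/4+O(1)$. Hence $d_Q(t)\to1$, and $T_k\le T$ for large $k$. This proves part 1 of Theorem 1. ∎

### A.4 Touching classes

Put $\nu=2-1/a$, so that $\tau^*=(\beta+2)\nu$.

**Lemma 5.** *Let $P$ have tail exponent $a$, and let $0<\alpha<1$. For large $k$, we have $\mathcal E_k(w)\le e^{-k^c}$ whenever $|w|\le k^{\nu-\alpha}$ and $w\cdot z\ge-W|z|$ almost surely, where $W=(\log k)^2$.*

*Proof.* Take $I=[-A,B]$ with $N=k^{\alpha/4}$, $A=N^{1+1/a}$ and $B=k^2/N^2$. For $\zeta\in\partial\Omega$,
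$$|\zeta+A|+|\zeta-B|-(A+B)\ge\sqrt{(1+A)^2+\pi^2/4}-(1+A)\ge c/A .$$
We may therefore take $G=c/\sqrt{AB}$, for which $kG=cN^{(1-1/a)/2}$ is a positive power of $k$.

It remains to bound the expectation in $\mathcal E_k$. Put $\lambda=w\cdot z$. We have $g_I=0$ on $I$. Outside $I$, the inequality $\cosh x\ge1+x^2/2$ gives $kg_I(\lambda)\le2N\sqrt{|\lambda|}$. There are two cases.

- If $\lambda>B$, then $|z|\ge k^{1/a+\alpha/2}$, and $kg_I\le2N\sqrt{|w||z|}\le2k^{-\alpha/4}|z|^a$.
- If $\lambda<-A$, then $|z|\ge A/W$, and $kg_I\le2N\sqrt{W|z|}\le2NW^aA^{1/2-a}|z|^a$. This is $o(1)|z|^a$, because $(1+1/a)(a-1/2)>1$.

For $a=\infty$, neither case occurs once $k$ is large. For finite $a$, the tail condition shows that the expectation is bounded. ∎

**The loss.** Put $\psi(w)=\big((1+|w_\perp|)/(1+|w|)\big)^\beta$. For $\rho>0$ and every $w$,
$$L_P(\rho w^*)\le C\rho^{-\beta},\qquad L_P(w)\ge c(1+|w_\perp|)\,\psi(w),\qquad L_P(w)\ge c\,(1+(w\cdot b)_+)^{-\beta}.\tag{10}$$

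The first bound follows from $L_P(\rho w^*)=\int_0^\infty\rho s(\rho h)P(u\le h)\,dh$.

For the second, consider the event that $w_\perp\cdot V\le-c|w_\perp|$ and $U\le c'(1+|w_\perp|)/(1+|w|)$, with $c'$ small. It has probability at least $c''\psi$, and on it $w\cdot(Ub+V)\le1-c|w_\perp|/2$.

For the third, apply Jensen's inequality in $V$ and restrict to $U(w\cdot b)_+\le1$.

**The real run.** By (7) with $v=T^{1/(\beta+2)}w^*$,
$$\mathbb E\max_{t\le T}|w_t|^2\le CT^{2/(\beta+2)},\qquad\frac1T\sum_{t<T}\mathbb EL_P(w_t)\le CT^{-\beta/(\beta+2)}.\tag{11}$$

We next control $w_\perp$. Since $\rho_t$ is non-decreasing, we need only consider $\rho\ge\rho_0$. There we claim that $L_P(\rho w^*)\le C\psi$ and, if $|z|\le R$, that $\mathbb Es\le C\psi$.

If $\rho<1+|w_\perp|$, then $\psi\ge c$ and both claims are immediate. Otherwise $1+|w|\le2\rho$. The first claim then follows from (10), and the second from
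$$\mathbb Es\le\int|s'(h)|\,P(\rho u\le R|w_\perp|+|h|)\,dh\le C\big((1+|w_\perp|)/\rho\big)^\beta .$$
By convexity and (10),
$$\mathbb E[s\,w_\perp\cdot z]\le L_P(\rho w^*)-L_P(w)\le(C-c|w_\perp|)\,\psi .$$
So $|w_\perp|$ stays bounded under gradient flow. Under SGD, (8) applies to $Y=|w_\perp|$ whenever $Y$ exceeds a constant. Below that constant, $e^{\chi Y}$ has bounded increments. The maximal inequality for the supermartingale $e^{\chi Y_t}+C(T-t)$ then gives
$$\mathbb P\Big(\max_{t\le T}|w_{t,\perp}|\ge h\Big)\le C(1+T)e^{-\chi h}.\tag{12}$$

**Lower bound on $T_k$.** Let $T=k^\tau$ with $0<\tau<\tau^*$. We have $w_t\cdot z\ge-(|w_0|+|w_{t,\perp}|)|z|$. By (11) and (12), with probability $1-o(1)$ the real run satisfies the hypotheses of Lemma 5 up to time $T$, for some $\alpha>0$. Proposition 3 gives $T_k\ge T$ for large $k$.

The ratio of test losses also tends to one. For SGD, this is because $\log L_P$ is $R$-Lipschitz. For gradient flow, (2) bounds the distance between the weights by $CTe^{-k^c}$, while $L_P$ is Lipschitz and is at least $k^{-C}$ along the real run by (10).

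**The clone.** Put $n=k/2$, $B=u_0n^{1/a}$ and $\delta=B/k^2\asymp k^{-\nu}$. Form the clone $Q$ from the component $Ub+V$, with $\xi=-\delta$. We claim that $\mathbb P(U'=-\delta)\ge c\delta^\beta$.

The orthonormal polynomials for the weight $x^{\beta-1}$ on $[0,1]$ are the Jacobi polynomials (Szegő, 1975, Ch. IV)
$$\phi_j(x)=\sqrt{2j+\beta}\ \frac{(\beta)_j}{j!}\ {}_2F_1(-j,j+\beta;\beta;x).$$
For $j\le k$ and $x=-k^{-2}$, the hypergeometric series is at most $\sum_i(2+\beta)^i/((\beta)_i\,i!)$. Hence $\sum_{j\le k}\phi_j(-k^{-2})^2\le Ck^{2\beta}$. By Cauchy–Schwarz and rescaling, every polynomial $p$ of degree at most $k$ satisfies
$$\int_0^Bp(u)^2u^{\beta-1}du\ge c\,\delta^\beta p(-\delta)^2.$$
Given $q$ as in (4), take $p=q\cdot(1-u/B)^n$, so that $p(-\delta)\ge1$. For finite $a$, we have $(1-u/B)^{2n}\le e^{-(u/u_0)^a}$ on $[0,B]$. For $a=\infty$, we use $(1-u/B)^{2n}\le1$. In both cases $\mathbb Eq(U)^2\ge c\delta^\beta$, as claimed.

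Jensen's inequality in $V$ now gives
$$L_Q(w)\ge c\delta^\beta\ell(-\delta\,w\cdot b)\ge c\delta^{\beta+1}(w\cdot b)_+ .\tag{13}$$

**Upper bound on $T_k$.** Let $T=\lfloor k^\tau\rfloor$ with $\tau>\tau^*$, and let $v=k^{\nu-\alpha}w^*$. Integrate (1) along the segment from $0$ to $v$, where Lemma 5 applies. Since $L_Q(0)=L_P(0)$, we obtain $L_Q(v)\le Ck^{-\beta(\nu-\alpha)}$.

By (7) and (13), the time average of $\mathbb E(w_t^Q\cdot b)_+$ is at most $Ck^{\nu+\alpha\beta}$. Together with (11) and Markov's inequality, this provides a time $t\le T$ at which, with probability $1-o(1)$,
$$(w_t^Q\cdot b)_+\le k^{\nu+2\alpha\beta},\qquad L_P(w_t^P)\le k^{\alpha-\tau\beta/(\beta+2)}.$$
Choose $\alpha$ so small that $\beta(\nu+2\alpha\beta)+\alpha<\tau\beta/(\beta+2)$. The last bound in (10) then shows both that $L_P(w^Q_t)/L_P(w_t^P)\ge k^c$ and that $(w_t^P-w_t^Q)\cdot b\to\infty$. This proves part 2. ∎

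### A.5 Overlapping classes

Under (O), $L_P$ is coercive and has a positive definite Hessian. The distance from the real run to the minimiser is non-increasing, so the run is bounded. Take a ball containing the unit neighbourhood of the run. On this ball, $\nabla^2L_P\succeq c\,\mathrm{Id}$ and Lemma 5 applies.

Put $\Delta=w^Q-w^P$. As long as $|\Delta|\le1$, (1) gives $\frac d{dt}|\Delta|\le-c|\Delta|+Ce^{-k^c}$. Hence $|\Delta|\le Ce^{-k^c}$ for all time, which proves part 3. ∎

## B Details on deep networks

Let $R$ be the radius of $\mathcal B$, and put $N=2+|\theta|$, $L=L_P(\theta)$ and $\Lambda=-\log L$. By Cauchy's estimates, $f$ and its first two derivatives are bounded by $N^C$ for $x\in\mathcal B$.

### B.1 The real run

The margin is at most $\mu+1$ on a ball of radius $N^{-C}$ around its minimiser. The supports are finite unions of convex bodies, so this ball has probability at least $N^{-C'}$. Thus $L\ge N^{-C'}\ell(\mu+1)$. Also $L\le e^{-\mu}$. Hence, for some $C_1$,
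$$\mu\le\Lambda,\qquad\max(\mu,0)\ge\Lambda-C_1\log N.\tag{14}$$

Suppose that $\mu>0$, and write $\lambda=yf$. Linearity in the readout gives
$$-\theta_{\rm out}\cdot\nabla_{\rm out}L=\mathbb E\,\lambda s(\lambda)\ge\mu L/2,$$
so $|\nabla L|\ge\mu L/(2N)$. Since $\dot\Lambda=|\nabla L|^2/L$ and $|\dot N|\le|\nabla L|$, we obtain
$$\Big|\frac{d}{dt}\log N\Big|\le\frac{2\dot\Lambda}{\mu},\qquad\dot\Lambda\ge\frac{\mu^2L}{4N^2}.\tag{15}$$

Because $\mu\to\infty$, the first inequality gives $\log N=o(\Lambda)$. By (14), eventually $\mu\ge\Lambda/2$. Substituting this into (15) yields $N\le C\Lambda^4$ and $L\le C\Lambda^6\dot\Lambda$.

In the other direction, $|\nabla L|\le N^CL$ gives $\dot\Lambda\le Ce^{-\Lambda/2}$, so $\Lambda\le2\log t+C$. For large $T$, we conclude that
$$\max_{t\le T}\,(N+\Lambda)+\int_0^TL\,dt\le(\log T)^C.\tag{16}$$

We also verify the criterion stated after Theorem 4. For large $C_0$, the condition $L<N^{-C_0}$ implies $\Lambda>\max(8C_1,2C_1\log N)$. Then $\mu\ge\Lambda/2$ by (14), and $\Lambda-2C_1\log N$ is non-decreasing by (15), so these inequalities persist. It follows that $N\le C\Lambda^4$ and $\dot\Lambda\ge ce^{-\Lambda}\Lambda^{-6}$. Hence $\Lambda$ and $\mu$ diverge. If some weights separate the supports, scaling up their readout makes $\Lambda$ grow linearly and $\log N$ logarithmically, so the criterion is met.

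### B.2 The gradient on a clone

We show that, for all $k\ge C$, all $\theta$ and all clones of order $k$,
$$|\nabla L_Q(\theta)-\nabla L_P(\theta)|\le N^C\exp(-k/N^C).\tag{17}$$

Fix a label and a component $F(x)$ of the tame function $\nabla_\theta\ell(yf(\theta,x))$. It is holomorphic and bounded by $N^C$ on a complex $N^{-C}$-neighbourhood of the cube $[-4R,4R]^D$. Its tensor Chebyshev coefficients on this cube are therefore at most $N^Ce^{-|j|_1/N^C}$ in modulus.

Let $p$ be the part of the expansion of total degree at most $k$. On the cube, $|F-p|\le N^Ce^{-k/N^C}$, after enlarging $C$. Outside the cube, both $|p|$ and $|F|$ are at most $N^C(|x|/2R)^k$. The polynomial $p$ has the same class-conditional mean under $P$ and $Q$. So does $(|x|/2R)^k$, and its mean is at most $2^{-k}$. This proves (17).

### B.3 Lower bound on the horizon

Let $T=\exp(k^c)$ and $\Delta=\theta^Q-\theta^P$. By (16), we may choose $\bar N=(\log T)^C$ to bound $N$ on the unit neighbourhood of the real run up to time $T$.

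As long as $|\Delta|\le\bar N^{-C}$, the logits on $\mathcal B$ vary by at most one along the segment from $\theta^P$ to $\theta^Q$. Since $|\ell'|\le\ell$, we have $L_P\le eL_P(\theta^P)$ on this segment, and there
$$\nabla^2L_P=\mathbb E[\ell''\,\nabla f\nabla f^\top]-\mathbb E[s\,y\nabla^2f]\succeq-\bar N^CL_P(\theta^P)\,\mathrm{Id}.$$
Combining this with (17) at $\theta^Q$ gives
$$\tfrac d{dt}|\Delta|\le\bar N^CL_P(\theta^P_t)\,|\Delta|+\bar N^Ce^{-k/\bar N^C}.$$

By Grönwall's inequality and (16), $|\Delta|\le\exp(k^{C'c}-k^{1-C'c})$, where $C'$ does not depend on $c$. For small $c$ and large $k$, this is at most $e^{-\sqrt k}$. The condition $|\Delta|\le\bar N^{-C}$ therefore holds up to time $T$, and the logits differ by $o(1)$. Hence $T_k\ge\exp(k^c)$.

### B.4 Upper bound on the horizon

The two supports are disjoint, since $\mu$ eventually becomes positive. Choose interior points $x_+$ and $x_-$ of them, and put $x(u)=x_-+u(x_+-x_-)$. Let $U$ be uniform on a short interval around $1$, and let $V$ be uniform on a small centred ball orthogonal to this line. The positive class dominates a multiple of the law of $x(U)+V$.

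Form the clone of Section 2.3 in this class, with $\xi=0$. By (5), it gives the label $+1$ to a mass of at least $p_k=e^{-Ck}$ inside the support of the negative class. All its other points lie in the real support with their correct labels.

Suppose that $T_k>T:=p_k^{-2}$, so that the logits of the two runs differ by less than one up to time $T$. Along the run on the clone,
$$\tfrac12\tfrac d{dt}|\theta^Q_{\rm out}|^2=\mathbb E_Q\,\lambda s(\lambda),\qquad\lambda=yf(\theta^Q_t,x).$$
The integrand is always at most one. Let $t_0$ be a time after which $\mu\ge2$. For $t_0\le t\le T$, there are two kinds of points.

- Mislabelled points have $\lambda\le-1$, so $\lambda s(\lambda)\le-\frac12$.
- All other points have $\lambda\ge\mu-1\ge1$. By (14), they satisfy $\lambda s(\lambda)\le e\mu e^{-\mu}\le e\Lambda N^{C_1}L$, where the right-hand side refers to the real run.

Integrating and using (16) yields
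$$0\le|\theta^Q_{\rm out}(T)|^2\le(\log T)^C-p_k(T-t_0).$$
This is impossible for large $k$, since $p_kT=e^{Ck}$. Hence $T_k\le p_k^{-2}$, which completes the proof of Theorem 4. ∎
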